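# Near-irrelevance of personalized pricing and commitment under concentrated priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiproduct seller with known costs observes the values of her products, and consumers do not. With commitment and personalized pricing she would capture the first-best surplus. We show that with neither, her best equilibrium falls short of it by at most one mean absolute deviation: that of the best surplus in a subset of her products, maximized over subsets. The bound holds for every prior with finite means, and its constant is sharp. Across product lines whose values are 1-Lipschitz in the state, a committed seller's largest gain from personalized pricing equals the concentration constant of the prior, up to a factor of four. With jointly Gaussian values, cheap talk earns at least the median surplus. It then loses at most $1/\sqrt{2\pi}$ times the largest standard deviation of a single product's value, whatever the number of products. The method extends to senders with state-independent payoffs that are 1-Lipschitz in the posterior mean. Their largest gain from commitment equals the prior's concentration constant for convex functions, up to a factor of two.

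## 1 Introduction

A streaming service, an online retailer or a dentist often knows better than the customer which of many offerings suits him. Such a seller would like two powers: to commit to accurate advice, and to charge each customer a price of his own. With both, she captures the first-best surplus. Frequently she has neither, because advice is unverifiable and law or custom requires a single price list.

Hu and Lei (2023) show that the second power is useless without the first. When advice is cheap talk, personalized pricing cannot improve on a list with equal margins. They also show by example that this conclusion fails once the seller can commit.

This leaves open how much is at stake. If cheap talk earns far less than the first best, any source of credibility may overturn the irrelevance result. If it earns nearly the first best, then commitment, intermediaries, consultation fees and personalized prices can add little even in combination.

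We show that what separates the two cases is *concentration of measure*. For a subset of the products, consider the surplus of the best product in that subset. Let $\Delta$ be the largest mean absolute deviation of such a surplus. Our main result (Theorem 1) is that one price list and cheap talk earn the first-best surplus less at most $\Delta$, in the seller's best equilibrium. We work in Hu and Lei's model, where costs do not depend on the state and consumers have no private information. We assume no independence or symmetry, and the constant is the best possible.

The intuition is that equal margins make the seller willing to say *which* product is best. She cannot credibly say *how good* it is. In a large product line, the first question can be very uncertain while the second is not. The difficulty is that each recommendation must be worth following on its own. Surplus from one product cannot subsidize another, and the shadow prices of these constraints can be arbitrarily far apart. Our key inequality (Lemma 2) handles all shadow prices at once, by cutting the product line into just two parts.

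Concentration is also necessary. Fix a prior, and consider all product lines whose values are 1-Lipschitz in the state. A committed seller's largest gain from personalized pricing lies between $D/4$ and $D$, where $D$ is the prior's concentration constant (Theorem 2).

For familiar priors, the answer takes a simple form (Theorem 3). If values are jointly Gaussian, any margin that half of all fully informed consumers would pay can be collected from *every* consumer. If values are jointly log-concave, the threshold is $1-1/e\approx 63\%$.

These ideas reach beyond pricing. Consider senders whose payoffs are state-independent and 1-Lipschitz in the receiver's posterior mean. For every prior with finite mean, Theorem 4 determines the largest gap between Bayesian persuasion and cheap talk within a factor of two. For Gaussian priors, it determines the gap exactly.

Section 4 applies the results to an expert who inspects $n$ components. With i.i.d. Gaussian repair values, her surplus grows linearly in $n$ while her total loss stays bounded. Section 5 allows observable groups and independent private tastes, under log-concave priors.

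## 2 Literature

The closest paper is Hu and Lei (2023). We use their model and their equal-margin construction. They identify the cheap-talk profit with a quasiconcave envelope, and we bound its distance from the first best.

Lipnowski and Ravid (2020) characterize cheap talk with state-independent sender payoffs. The value of commitment is the gap between their quasiconcave envelope and the concave envelope of Kamenica and Gentzkow (2011). In finite games they show that this gap is generically positive, unless cheap talk already gives the sender her highest payoff. Corrao and Dai (2026) characterize when mediation falls strictly inside the gap. Our question is how large the gap is.

Chakraborty and Harbaugh (2007, 2010) show that comparisons across dimensions can be credible, and that they can reveal almost everything when there are many dimensions. The distinction between "which" and "how good" is in their spirit. Jackson and Sonnenschein (2007) overcome incentive constraints by linking many independent copies of a problem, and Jain (2026) recovers the persuasion payoff in a dynamic game. Our general bounds concern exact equilibria of one game with an arbitrary prior.

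Bergemann, Heumann, and Morris (2022) and Cai, Li, and Wu (2025) study a seller who commits to disclosure but cannot personalize prices. With zero costs, the latter obtain one half of the surplus with one price and three fifths with two. They obtain all of it for exchangeable or negatively affiliated values. Our guarantee is additive, allows arbitrary costs, and uses no commitment. Armstrong (1999) shows that a cost-based two-part tariff is nearly optimal when informed consumers have many independent values. Section 4 uses that tariff with uninformed consumers.

Our Gaussian and log-concave results rest on known probability. Kwapień (1994) shows that the median of a convex function of a Gaussian vector is at most its mean. The constant $1/e$ goes back to Grünbaum (1960), and it appears in the voting theory of Caplin and Nalebuff (1991). Separation arguments involving sets of large Gaussian measure appear in Dadush et al. (2019) and in an argument of Talagrand presented by Hua, Song, and Tudose (2026). Ercan (2026, Section 14) combines separation with Kwapień's inequality to obtain convex-order domination, much as we do in the Gaussian case. Bounding persuasion by a convex majorant follows Dworczak and Martini (2019). To our knowledge, Lemma 2 and the resulting characterizations for arbitrary priors are new.

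## 3 Model

A seller (she) offers products $a\in\{1,\dots,N\}$ to a continuum of consumers. Each consumer (he) buys at most one product, which may be a bundle. His state $\omega$ lies in a Borel set $\Omega\subseteq\mathbb R^\ell$ and has prior $\mu_0$. Product $a$ has an integrable value $v(\omega,a)$ and a cost $c(a)\ge0$.

**Payoffs.** A sale of $a$ at price $p(a)$ gives the consumer $v(\omega,a)-p(a)$ and the seller $p(a)-c(a)$. Without a sale, both get zero. Define
$$
s_a(\omega)=v(\omega,a)-c(a),\qquad S=\max\{0,s_1,\dots,s_N\},\qquad W=\mathbb E S .
$$
Thus $W$ is the first-best surplus.

**Timing.** The seller posts a price list, privately observes $\omega$, and sends a cheap-talk message. The consumer then chooses. Let $u^*$ be the supremum of her profit over price lists and perfect Bayesian equilibria of the ensuing game.

**Benchmarks.** Let $u^c$ be the supremum of her profit when she can commit to a signal but must post one list. If she can also personalize prices, she earns $W$ by disclosing the state and charging the consumer's value. No procedure that leaves consumers a nonnegative expected payoff earns more. Hence
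$$0\le u^*\le u^c\le W .$$

**Segmentation.** A *recommendation rule* is a measurable map $\rho$ from states to distributions over the $N$ products. It divides consumers into one segment per product. It never recommends buying nothing.

We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. The mean absolute deviation of a random variable $Z$ is $\operatorname{dev}(Z)=\mathbb E|Z-\mathbb EZ|$.

### 3.1 Seller's highest equilibrium payoff

In the following lemma, the equivalence of (a) and (b) restates Hu and Lei's characterization. Condition (c) is its dual.

**Lemma 1.** *For $t>0$, the following are equivalent.*

*(a) $t\le u^*$.*

*(b) Some recommendation rule satisfies $\mathbb E[\rho_a(s_a-t)]\ge0$ for every $a$.*

*(c) $\mathbb E\max_a\lambda_a(s_a-t)\ge0$ for every $\lambda\in(0,\infty)^N$.*

*When they hold, the list $p(a)=c(a)+t$ has an equilibrium in which every consumer buys.*

*Proof.* (b)⇒(a). Let the seller post $c+t$ and follow $\rho$. After an on-path recommendation, the recommended product has nonnegative expected utility. Buying some product is therefore optimal, and we let the consumer do so. He treats every other message as a fixed on-path one. All messages earn $t$, so the seller has no profitable deviation.

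(a)⇒(c). Take an equilibrium with profit $t'>0$. The seller's payoff does not depend on the state, so almost every message $m$ earns $t'$. After such a message, the consumer is willing to buy some product $a$ whose margin is at least $t'$. Thus $\mathbb E[s_a\mid m]\ge t'$, and so $\mathbb E[\max_b\lambda_b(s_b-t')\mid m]\ge0$. Averaging gives (c) at $t'$. The expression in (c) is continuous and decreasing in $t$, so (c) holds whenever $0<t\le u^*$.

(c)⇒(b). Recommendation rules form a weak\*-compact convex subset of $L^\infty(\mu_0)^N$. The vectors $(\mathbb E[\rho_a(s_a-t)])_a$ therefore form a compact convex set. If (b) fails, this set misses the nonnegative orthant. Strict separation gives $\lambda\ge0$ with
$$0>\max_\rho\sum_a\lambda_a\mathbb E[\rho_a(s_a-t)]=\mathbb E\max_a\lambda_a(s_a-t).$$
By continuity, we may take every $\lambda_a$ positive. ∎

The proof of (a)⇒(c) also applies when prices depend on the message. This recovers the irrelevance of personalized pricing under cheap talk.

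### 3.2 Near-irrelevance of personalized pricing and commitment

For a nonempty set $B$ of products, let $S_B=\max_{a\in B}s_a$. Define
$$\Delta=\max_B\operatorname{dev}(S_B).$$

**Theorem 1.** *In every market,*
$$W-u^*\le\Delta .$$
*No smaller multiple of $\Delta$ is a valid bound, even with two products and three states.*

The proof rests on the following inequality. Its right-hand side involves neither the weights nor any factor depending on $N$.

**Lemma 2.** *Let $Z_1,\dots,Z_N$ be integrable random variables. Suppose that $\mathbb E\max_a\lambda_aZ_a\le0$ for some positive weights $\lambda_a$. Then*
$$\mathbb E\Big(\max_aZ_a\Big)^+\le\max_{B\ne\emptyset}\operatorname{dev}\Big(\max_{a\in B}Z_a\Big).$$

*Proof.* Denote the right-hand side by $\delta$. For any integrable $Z$, the positive and negative parts of $Z-\mathbb EZ$ each have mean $\operatorname{dev}(Z)/2$. Consequently,
$$
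\mathbb EZ\le0\ \Rightarrow\ \mathbb EZ^+\le\tfrac12\operatorname{dev}(Z),
\qquad
\mathbb EZ\ge0\ \Rightarrow\ \mathbb EZ^-\le\tfrac12\operatorname{dev}(Z). \tag{1}
$$

Order the indices so that $\lambda_1\le\dots\le\lambda_N$, and put $M_k=\max_{a\le k}Z_a$. If $\mathbb EM_N\le0$, the claim follows from (1). Otherwise, let $k$ be the first index with $\mathbb EM_k>0$. With the convention $M_0^+=0$, (1) gives
$$\mathbb EM_{k-1}^+\le\delta/2,\qquad \mathbb EM_k^-\le\delta/2. \tag{2}$$

Let $G=\max_a\lambda_aZ_a$ and $H=\max_{a\ge k}Z_a$. We claim that, pointwise,
$$G^+\ge\lambda_kH^+,\qquad G^-\le\lambda_kM_k^-. \tag{3}$$
The first inequality holds because $\lambda_a\ge\lambda_k$ for $a\ge k$. For the second, note that $M_k\ge0$ implies $G\ge0$. If instead $M_k<0$ is attained at $a\le k$, then $G\ge\lambda_aM_k\ge\lambda_kM_k$.

The hypothesis says that $\mathbb EG^+\le\mathbb EG^-$. By (3) and (2),
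$$\mathbb EH^+\le\mathbb EM_k^-\le\delta/2 .$$
Since $M_N^+\le M_{k-1}^++H^+$, we obtain $\mathbb EM_N^+\le\delta$. ∎

*Proof of Theorem 1.* Take $t>u^*$. By Lemma 1, the variables $Z_a=s_a-t$ satisfy the hypothesis of Lemma 2. Subtracting a constant does not change a deviation, so
$$W\le t+\mathbb E\Big(\max_as_a-t\Big)^+\le t+\Delta .$$
Now let $t\downarrow u^*$.

For sharpness, take a small $\varepsilon>0$ and the following surpluses.

| Probability of state | $1-\varepsilon-\varepsilon^3$ | $\varepsilon$ | $\varepsilon^3$ |
|---|---|---|---|
| $s_1$ | $1$ | $-\varepsilon^{-1}$ | $1$ |
| $s_2$ | $-\varepsilon^{-2}$ | $-\varepsilon^{-2}$ | $\varepsilon^{-3}$ |

Here $\mathbb E\max\{s_1,\varepsilon s_2\}=-\varepsilon^3$, so $u^*=0$ by Lemma 1. Also $W=2-\varepsilon-\varepsilon^3$. The deviations of $s_1$, $s_2$ and $\max\{s_1,s_2\}$ are, respectively,
$$2(1-\varepsilon^2),\qquad 2(1-\varepsilon^3)(1+\varepsilon),\qquad 2+2\varepsilon(1-\varepsilon-\varepsilon^3).$$
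Hence $(W-u^*)/\Delta\to1$ as $\varepsilon\to0$. ∎

Because the comparison is with $W$, Theorem 1 bounds the combined gain from all selling instruments that leave consumers a nonnegative expected payoff. It also shows that consumer surplus and deadweight loss sum to at most $\Delta$ in the seller's best equilibrium.

The maximum over subsets cannot be dropped. Let $(s_1,s_2)$ equal $(1,-L)$ with probability $\varepsilon$ and $(-L,3)$ otherwise. For large $L$ we have $u^*=1$ and $W=3-2\varepsilon$, although $\operatorname{dev}(S)\le4\varepsilon$.

### 3.3 When does personalized pricing benefit a committed seller?

Equip $\Omega$ with the metric of any norm, and suppose that $\mu_0$ has a finite mean. Its *concentration constant* is
$$D(\mu_0)=\sup\{\operatorname{dev}(f(\omega)):f\text{ is 1-Lipschitz}\}.$$

**Theorem 2.** *Take suprema over all finite product lines with arbitrary costs and with each $v(\cdot,a)$ 1-Lipschitz. Then*
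$$\tfrac14D(\mu_0)\le\sup\,(W-u^c)\le\sup\,(W-u^*)\le D(\mu_0).$$

*Proof.* Every $S_B$ is 1-Lipschitz, so Theorem 1 gives the last inequality. The middle one follows from $u^*\le u^c$.

For the first, let $f$ be 1-Lipschitz and put $Y=f-\mathbb Ef$. For $M>0$, consider two costless products with values $M+Y/2$ and $M+Y$. Then
$$W\ge M+\mathbb E\max\{Y/2,Y\}=M+\operatorname{dev}(f)/4 .$$

Fix a signal, prices $p_1,p_2$, and a consumer best response. Let $E_a$ be the event that he buys $a$. There are two cases.

If $\mathbb E[Y;E_1]\ge0$, profit is at most realized surplus, which is at most $\mathbb E[M+Y;E_1\cup E_2]$.

Suppose instead that $\mathbb E[Y;E_1]<0$. Buyers of product 1 weakly prefer it to nothing, so
$$p_1\Pr(E_1)\le\mathbb E[M+Y/2;E_1].$$
In particular, $p_1<M$. Buyers of product 2 weakly prefer it to product 1, so
$$p_2\Pr(E_2)\le\mathbb E[p_1+Y/2;E_2]\le\mathbb E[M+Y/2;E_2].$$
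Profit is then at most $\mathbb E[M+Y/2;E_1\cup E_2]$.

Since $\mathbb EY=0$ and $(M+Y/2)^-\le(M+Y)^-$, profit is at most $M+\mathbb E(M+Y)^-$ in both cases. Therefore
$$W-u^c\ge\operatorname{dev}(f)/4-\mathbb E(M+Y)^- .$$
Let $M\to\infty$, and then take the supremum over $f$. ∎

Along a sequence of priors, a committed seller's gain from personalized pricing thus vanishes uniformly over these product lines if and only if $D(\mu_0)\to0$.

The constant $D$ is well studied. In Euclidean distance, it is at most $1$ for the standard Gaussian in every dimension. For log-concave priors, it is equivalent, up to universal factors, to the inverse of the Cheeger isoperimetric constant (Milman 2009).

### 3.4 Gaussian and log-concave values

A law $\mu$ is *log-concave* if
$$\mu((1-\alpha)A+\alpha B)\ge\mu(A)^{1-\alpha}\mu(B)^\alpha$$
for all closed sets $A,B$ and all $\alpha\in(0,1)$. Examples are laws with log-concave densities and their affine images. Throughout, set
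$$\kappa=\tfrac12\ \text{ for Gaussian laws},\qquad \kappa=\tfrac1e\ \text{ for other log-concave laws}.$$
Gaussian laws may be degenerate.

The next lemma is a strict form of the inequalities of Kwapień and Grünbaum. It is proved in Appendix A.1.

**Lemma 3.** *Let $X$ be log-concave, and let $g$ be convex and Lipschitz. If $\mathbb Eg(X)<0$, then $\Pr(g(X)<0)>\kappa$.*

We also use Gaussian isoperimetry (Boucheron, Lugosi, and Massart 2013, Chapter 10). Let $Z$ be a $\sigma$-Lipschitz function of a standard Gaussian vector, and let $m$ be a median of $Z$. Write $\Phi$ for the standard normal distribution function. For $r\ge0$,
$$\Pr(Z>m+\sigma r)\le1-\Phi(r),\qquad\Pr(Z<m-\sigma r)\le1-\Phi(r). \tag{4}$$
Integrating the first inequality gives
$$\mathbb EZ\le m+\sigma/\sqrt{2\pi}. \tag{5}$$

**Theorem 3.** *Suppose that the vector of product values is log-concave.*

*(a) If $\Pr(S\ge t)\ge1-\kappa$, then $u^*\ge t$.*

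*(b) If the values are jointly Gaussian, each with standard deviation at most $\sigma$, then*
$$W-\frac{\sigma}{\sqrt{2\pi}}\le\operatorname{median}(S)\le u^*\le W .$$

*The constants $1/2$, $1/e$ and $1/\sqrt{2\pi}$ are the best possible.*

*Proof.* Take $t>u^*$. Lemma 1 gives positive weights such that $g(x)=\max_a\lambda_a(x_a-t)$ has $\mathbb Eg(s)<0$, where $s=(s_1,\dots,s_N)$. Since $t>0$, Lemma 3 yields
$$\Pr(S<t)=\Pr(g(s)<0)>\kappa .$$
This proves (a).

In the Gaussian case, $S$ is a $\sigma$-Lipschitz function of a standard Gaussian vector. Part (b) follows from (a) and (5).

For sharpness, take one product, so that $u^*=(\mathbb Es_1)^+$. If $s_1\sim N(1,1)$, then $\Pr(S\ge t)\to1/2$ as $t\downarrow u^*$. If $2-s_1$ is standard exponential, the limit is $1-1/e$. If $s_1\sim N(0,\sigma^2)$, then $u^*=0$ and $W=\sigma/\sqrt{2\pi}$. ∎

The worst Gaussian market therefore has a single product. The bound is the same for any number of products, with any means, costs and correlations. The surplus $W$, by contrast, can grow like $\sigma\sqrt{2\ln N}$.

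### 3.5 The value of commitment for a general sender

We now leave the pricing model. A sender observes an integrable vector $X\in\mathbb R^d$, and her payoff depends only on the receiver's action. The receiver's best responses depend only on his posterior mean $y$. With finitely many states this last condition is no restriction, since $X$ can be the indicator vector of the state.

Mixed best responses at $y$ give the sender an interval of payoffs $[\underline V(y),V(y)]$. As usual, we assume that $V$ is upper semicontinuous, that $\underline V$ is lower semicontinuous, and that measurable best responses attain both. Any continuous $V$ arises in this way, from a receiver who chooses $y$ under quadratic loss.

Call a law $\nu$ *feasible* if it is the law of the posterior mean under some signal. By Strassen (1965), this holds if and only if $\int g\,d\nu\le\mathbb Eg(X)$ for all convex $g$. The sender's values under persuasion and under cheap talk are
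$$
P(V)=\sup_{\nu\text{ feasible}}\int V\,d\nu,\qquad
C(V)=\sup\{t:\nu(V\ge t)=1\text{ for some feasible }\nu\}.
$$
The second formula is the securability theorem of Lipnowski and Ravid (2020). Appendix A.2 repeats their argument to cover unbounded states.

Fix any norm on $\mathbb R^d$, and define
$$
\Gamma=\sup_{V\text{ 1-Lipschitz}}\big(P(V)-C(V)\big),\qquad
D_{\rm cx}=\sup_{f\text{ convex, 1-Lipschitz}}\operatorname{dev}(f(X)).
$$
The payoff $V$ need not be convex, so optimal persuasion need not be full disclosure.

**Theorem 4.**

*(a) For every integrable $X$, we have $\frac12D_{\rm cx}\le\Gamma\le D_{\rm cx}$.*

*(b) If $X$ is Gaussian, then $\Gamma=\sigma/\sqrt{2\pi}$, where $\sigma$ is the largest standard deviation of a 1-Lipschitz linear function of $X$.*

*(c) If $X$ is log-concave and $\Pr(V(X)\ge t)\ge1-\kappa$, then some cheap-talk equilibrium gives the sender at least $t$. Here $V$ need not be Lipschitz.*

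The following lemma takes the place of Lemma 1(c). It is proved in Appendix A.3.

**Lemma 4.** *Let $F\subseteq\mathbb R^d$ be closed, and suppose that no feasible law is concentrated on $F$. Then some convex Lipschitz $g$ satisfies $g\ge0$ on $F$ and $\mathbb Eg(X)<0$.*

*Proof of Theorem 4.* Let $V$ be 1-Lipschitz, and take $t>C(V)$. Apply Lemma 4 to $F=\{V\ge t\}$, and put
$$h=g-\tfrac12\mathbb Eg(X),\qquad K=\{h\le0\}.$$
Then $h(\mathbb EX)\le\mathbb Eh(X)<0$, and $h>0$ on $F$. So $K$ is a nonempty closed convex set on which $V<t$. It follows that $V\le t+\operatorname{dist}(\cdot,K)$. This majorant is convex, which gives
$$P(V)\le t+\mathbb E\operatorname{dist}(X,K). \tag{6}$$

(a) We show that $\mathbb E\operatorname{dist}(X,K)\le D_{\rm cx}$. This is clear if $K=\mathbb R^d$. Otherwise, take a sequence $(x_j)$ dense in the complement of $K$. Let $\ell_j$ be an affine function supporting $\operatorname{dist}(\cdot,K)$ at $x_j$. Each $\ell_j$ is 1-Lipschitz and nonpositive on $K$, and
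$$\sup_j\ell_j^+=\operatorname{dist}(\cdot,K).$$

The problem of maximizing $\ell_j$ subject to $h\le0$ has value at most zero. It satisfies Slater's condition at $\mathbb EX$. Hence there is a multiplier $\eta_j\ge0$ with $\ell_j\le\eta_jh$ everywhere. Since $\ell_j(x_j)>0$, we have $\eta_j>0$. Thus, for every $n$,
$$\mathbb E\max_{j\le n}\frac{\ell_j(X)}{\eta_j}\le\mathbb Eh(X)<0 .$$

Any maximum of finitely many $\ell_j$ is convex and 1-Lipschitz. Lemma 2 therefore gives $\mathbb E\max_{j\le n}\ell_j(X)^+\le D_{\rm cx}$, and monotone convergence gives the claim. Letting $t\downarrow C(V)$ in (6) proves the upper bound.

For the lower bound, take a convex 1-Lipschitz $f$ and let $V=(f-\mathbb Ef(X))^+$. Full disclosure earns $\operatorname{dev}(f(X))/2$. Every feasible $\nu$ has $\int f\,d\nu\le\mathbb Ef(X)$, so none is concentrated on $\{V>0\}$. Hence $C(V)=0$.

(b) Lemma 3 applied to $h$ gives $\Pr(X\in K)>1/2$. So zero is a median of $\operatorname{dist}(X,K)$, which is a $\sigma$-Lipschitz function of a standard Gaussian vector. By (5) and (6), $\Gamma\le\sigma/\sqrt{2\pi}$. The lower-bound construction in (a) attains this value when $f$ is linear with standard deviation $\sigma$.

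(c) If no feasible law were concentrated on $F=\{V\ge t\}$, Lemmas 4 and 3 would give $\Pr(X\notin F)>\kappa$. This contradicts the hypothesis. Appendix A.2 turns a feasible law on $F$ into the required equilibrium. ∎

For example, suppose that $X$ has independent coordinates in $[0,1]$ and that the norm is Euclidean. The convex Poincaré inequality (Boucheron, Lugosi, and Massart 2013, Chapter 3) gives $D_{\rm cx}\le1$. Commitment is then worth at most the Lipschitz constant of $V$, in every dimension.

Part (c) covers discrete decisions. Suppose that the state is Gaussian and that a proposal passes when the posterior mean lies in a given closed set. If it would pass with probability at least one half under full information, cheap talk can make it pass with certainty.

## 4 Application to credence goods markets

### 4.1 Credence-good setup

An expert inspects $n$ components, such as teeth or car parts. Repairing component $i$ has a known cost. Its benefit net of cost is $X_i$, which only the expert observes. The $X_i$ are independent, and repairs are verifiable.

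A product is a nonempty set $J$ of repairs, with surplus $s_J=\sum_{i\in J}X_i$. Thus $S=\sum_iX_i^+$. An equal-margin list charges the cost of the repairs plus a flat fee, which is due only if some repair is made.

As in Hu and Lei (2023), it does not matter whether the client chooses freely or can only accept or reject a recommendation. The proof of Lemma 1 applies to both timings.

### 4.2 How much does the expert lose?

**Proposition 1.**

*(a) If the $X_i$ have finite variances, then $W-u^*\le(\sum_i\operatorname{Var}X_i)^{1/2}$.*

*(b) If each $X_i$ is $1$ or $-1$ with equal probability, then $W-u^*\ge\sqrt n/14$.*

*(c) Suppose that the $X_i$ are nondegenerate Gaussian variables. Let $\tau_i^2$ and $\beta_i$ be the variance and third absolute central moment of $X_i^+$. Then*
$$W-u^*\le\frac{2\sum_i\beta_i}{\sum_i\tau_i^2}.$$

*Proof.* See Appendix A.4. ∎

For i.i.d. Gaussian components, the bound in (c) does not depend on $n$. If they are standard normal, the first-best surplus is $n/\sqrt{2\pi}$, and the expert captures all but at most $2.4$ of it. This does not follow from the law of large numbers. The surplus has a standard deviation of order $\sqrt n$, and in (b) the expert does lose an amount of that order.

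## 5 Discussion

### 5.1 When consumers have information of their own

Besides commitment, Hu and Lei point to two other sources of gains from personalized pricing: observable groups and consumers' private information. Theorem 4(c) gives a profit guarantee that allows for both, provided that private tastes are independent of the seller's information within each group.

Suppose that there are finitely many publicly observed groups. The surplus of product $a$ is $X_a+\xi_a$. Only the seller sees $X$, and only the consumer sees $\xi$. Within each group, $X$ is log-concave and independent of $\xi$, which may be any integrable vector.

Define $S$ and $W$ from these surpluses as before. Take $\kappa=1/2$ if $X$ is Gaussian in every group, and $\kappa=1/e$ otherwise.

**Proposition 2.** *For every $t>0$, the list $c+t$, common to all groups, has an equilibrium with profit at least*
$$t\left(1-\frac{\Pr(S<t)}{\kappa}\right).$$
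*In particular, suppose that there is one group, that $X$ and $\xi$ are Gaussian, and that each $X_a+\xi_a$ has standard deviation at most $\sigma$, where $0<\sigma\le W$. Then some list has an equilibrium with profit at least*
$$W-\sigma\left(\sqrt{2\ln(W/\sigma)}+1.4\right).$$

*Proof.* Within a group, the seller's highest profit at posterior mean $y$ is
$$V(y)=t\Pr\Big(\max_a(y_a+\xi_a)\ge t\Big).$$
Her lowest profit $\underline V(y)$ is the same expression with a strict inequality. These functions are upper and lower semicontinuous, respectively.

Let $q$ be the probability that $S<t$ in this group. By independence, $q=\mathbb E[1-V(X)/t]$. Markov's inequality gives
$$\Pr\big(V(X)\ge t(1-q/\kappa)\big)\ge1-\kappa .$$
Apply Theorem 4(c) in each group, and average over groups.

For the second claim, put $r=\sqrt{2\ln(W/\sigma)}$ and $t=W-\sigma/\sqrt{2\pi}-\sigma r$. If $t\le0$, there is nothing to prove. Otherwise, (4) and (5) give
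$$\Pr(S<t)\le1-\Phi(r)\le\tfrac12e^{-r^2/2}=\frac{\sigma}{2W}.$$
Profit is then at least $t(1-\sigma/W)\ge t-\sigma$. ∎

In the Gaussian case, the lack of commitment thus at most doubles the share of consumers who buy nothing at a given margin, relative to full disclosure.

### 5.2 Concluding Remarks

Our bounds are additive, so they are informative when the surplus is large relative to its dispersion. They concern the seller's best equilibrium, and they rely on her payoff from a message being independent of the state. That independence fails when costs depend on the state. It also fails when the consumer privately observes a signal correlated with the seller's information. We do not know whether concentration limits the value of commitment in those markets.

## A Appendix

### A.1 Proof of Lemma 3

Let $Q(r)=\Pr(g(X)\le r)$. Convexity of $g$ gives
$$(1-\alpha)\{g\le r\}+\alpha\{g\le r'\}\subseteq\{g\le(1-\alpha)r+\alpha r'\}.$$
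By log-concavity, $\psi\circ Q$ is concave on the half-line $\{Q>0\}$ when $\psi=\log$.

In the Gaussian case, we take $\psi=\Phi^{-1}$ instead. After composing $g$ with an affine map, we may assume that $X$ is standard. If $Q(r)=1$ for some $r$, then $g$ is bounded above and hence constant, and the lemma is immediate. Otherwise, $\psi\circ Q$ is finite on $\{Q>0\}$. It is concave there by Ehrhard's (1983) inequality, which states that for the standard Gaussian law $\gamma$ and convex sets $A,B$,
$$\Phi^{-1}\big(\gamma((1-\alpha)A+\alpha B)\big)\ge(1-\alpha)\Phi^{-1}(\gamma(A))+\alpha\Phi^{-1}(\gamma(B)).$$

In either case, $\Pr(Q(g(X))\le u)\le u$ for all $u\in[0,1]$. Jensen's inequality then gives
$$\psi\big(Q(\mathbb Eg(X))\big)\ge\mathbb E\,\psi\big(Q(g(X))\big)\ge\int_0^1\psi(u)\,du=\psi(\kappa).$$

A nondecreasing concave function that is constant on an interval stays constant thereafter. So $Q$ increases strictly on $\{Q>0\}$ until it reaches one. Since $\mathbb Eg(X)<0$,
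$$\Pr(g(X)<0)\ge Q\big(\tfrac12\mathbb Eg(X)\big)>\kappa .$$
∎

### A.2 Securability with unbounded states

In an equilibrium with payoff $t$, almost every message earns $t$. Hence $V\ge t$ almost surely.

Conversely, suppose that a feasible $\nu$ is concentrated on the closed set $F=\{V\ge t\}$. We construct an equilibrium with payoff at least $t$. Let $\mu$ be the law of $X$, and let $m=\mathbb EX$. If $m\in F$, babbling suffices.

Otherwise, $r=\operatorname{dist}(m,F)>0$. For $y\in F$, let $\alpha(y)$ be the least $\alpha\in[0,1]$ with $m+\alpha(y-m)\in F$, and call this point $y'$. The function $\alpha$ is lower semicontinuous. It satisfies $1/\alpha(y)\le\|y-m\|/r$, so $1/\alpha$ is $\nu$-integrable. Since $V<t$ along the segment before $y'$, semicontinuity gives
$$\underline V(y')\le t\le V(y').$$

Let $\mu_y$ be the law of $X$ conditional on the posterior mean being $y$. Replace it by
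$$(1-\alpha(y))\mu+\alpha(y)\mu_y,$$
whose mean is $y'$. Give these beliefs weights proportional to $\nu(dy)/\alpha(y)$. They average to $\mu$, because $\int(\mu_y-\mu)\,d\nu=0$. Some signal therefore induces them.

At each $y'$, let the receiver mix his two extreme best responses so that the sender gets exactly $t$. He treats any other message as a fixed on-path one. The sender is indifferent among all messages, so this is an equilibrium. ∎

### A.3 Proof of Lemma 4

If $F$ is empty, take $g=-1$. Otherwise, let $\mathcal P$ be the convex set of laws on $F$ with finite mean. Let $\mathcal G$ be the set of convex 1-Lipschitz functions on $\mathbb R^d$ that vanish at the origin. It is convex, and it is compact under locally uniform convergence.

The function
$$L(g,\nu)=\int g\,d\nu-\mathbb Eg(X)$$
is affine in each argument. It is continuous in $g$ by dominated convergence. Fan's (1953) minimax theorem, which needs compactness on only one side, gives
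$$\inf_{\nu\in\mathcal P}\max_{g\in\mathcal G}L(g,\nu)=\max_{g\in\mathcal G}\Big(\inf_Fg-\mathbb Eg(X)\Big).$$
If this value is positive, subtracting $\inf_Fg$ from a maximizer gives the required function.

Suppose that it is not positive. Then there are $\nu_n\in\mathcal P$ with $L(g,\nu_n)\le1/n$ for all $g\in\mathcal G$. Taking $g(y)=(\|y\|-R)^+$ yields
$$\limsup_n\int(\|y\|-R)^+\,d\nu_n\le\mathbb E(\|X\|-R)^+ .$$
The right-hand side vanishes as $R\to\infty$. So the $\nu_n$ are tight and have uniformly integrable first moments.

A subsequence therefore converges weakly to a law $\nu$, which is concentrated on the closed set $F$. By uniform integrability, $L(g,\nu)\le0$ for every $g\in\mathcal G$. Every finite convex function is an increasing limit of convex Lipschitz functions, so $\nu$ is feasible. This contradicts the hypothesis. ∎

### A.4 Proof of Proposition 1

(a) Replacing $X_i$ by an independent copy $X_i'$ changes each $S_B$ by at most $|X_i-X_i'|$. The Efron–Stein inequality gives
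$$\operatorname{dev}(S_B)^2\le\operatorname{Var}S_B\le\tfrac12\sum_i\mathbb E(X_i-X_i')^2=\sum_i\operatorname{Var}X_i .$$
Now apply Theorem 1.

(b) Here $W=n/2$. Put $\delta=n/2-u^*$. The claim is clear if $u^*=0$. Otherwise, let $J$ be the recommended set under a rule from Lemma 1(b) with $t=u^*$.

Let $I=\{i:X_i=1\}$, and let $H$ be the size of the symmetric difference of $I$ and $J$. Then $s_J=|I|-H$. Summing the constraints in Lemma 1(b) gives $\mathbb Es_J\ge u^*$, that is, $\mathbb EH\le\delta$.

Since $s_J\le|J|$, each set recommended with positive probability has $|J|\ge u^*$. Therefore
$$H\ge(|J|-|I|)^+\ge(n/2-|I|)^+-\delta .$$
Taking expectations, with $T=\sum_iX_i$, gives $2\delta\ge\mathbb E|T|/4$.

Finally, $\mathbb ET^2=n$ and $\mathbb ET^4\le3n^2$, so Hölder's inequality yields $\mathbb E|T|\ge\sqrt{n/3}$. Hence $\delta\ge\sqrt n/(8\sqrt3)\ge\sqrt n/14$.

(c) Put $\tau^2=\sum_i\tau_i^2$ and $x=2\sum_i\beta_i/\tau^3$. We show that $\Pr(S\le W-x\tau)\le1/2$.

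If $x>1$, Cantelli's inequality bounds this probability by $1/(1+x^2)<1/2$.

If $x\le1$, then $\Phi(-x)\le1/2-x/3$. The Berry–Esseen theorem for independent summands holds with constant $0.56<2/3$ (Shevtsova 2010). It gives
$$\Pr(S\le W-x\tau)\le\Phi(-x)+\frac23\cdot\frac{\sum_i\beta_i}{\tau^3}\le\frac12 .$$

By Theorem 3(a), $u^*\ge W-x\tau$, which is the stated bound. ∎
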